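# Counting Causal Invariances: A Fourth for One Representation, a Continuum for Two Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure-agnostic causal representation learning selects among three invariances, either for a whole representation or separately for each feature. We ask what else could have been on that list. Without assuming a causal graph, we consider every invariance that is defined by a regular smooth statistic, survives the pooling of environments, and does not depend on how the variables are coded. For one representation there are exactly nine, and four of them are non-vacuous and allow label shift. Three are the familiar ones. The fourth fixes the law of the representation and its cross-covariance with the label. For any number of features, we attach a discrete signature to each invariance and determine which signatures occur. We then count the invariances that share the signature of a regular per-feature assignment. There is one, there are two, or there is a continuum, according to whether zero, one, or at least two features have a constraint involving the label. The smoothness requirement is sharp: Lipschitz statistics give a continuum already for one representation.

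## 1 Introduction

Causal representation learning looks for features whose relation to the label is stable across environments. There are two ways to decide what "stable" means. **Structure-specific** methods fix one notion in advance [3, 4, 5]. **Structure-agnostic** learning, proposed by Behnam and Wang [1], lets the data choose among three. For a representation $Z=\phi(X)$, a label $Y$ and an environment $E$, these are

$$\mathcal I_1: Z\perp E\mid Y,\qquad \mathcal I_2: Y\perp E\mid Z,\qquad \mathcal I_3: Z\perp E .$$

The list comes from a classification of causal graphs by Wang and Veitch [2]. That classification does not say whether there are invariances that no graph expresses.

Consider hospitals with the same case mix, in each of which a tenth of the diagnoses are replaced by a draw from a local default distribution. In general both $P(Y\mid Z)$ and $P(Z\mid Y)$ vary between hospitals. The invariance $\mathcal I_3$ holds, but it says nothing about the label. Yet the difference in risk between any two patients is the same at every hospital. This leads to our question: **how many invariances are there to choose from?**

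We answer it from three axioms, which $\mathcal I_1,\mathcal I_2,\mathcal I_3$ all satisfy. We prove:

1. a classification of the possible signatures of invariances, for any number of features (Theorem 4.2);
2. a complete list for one representation, which contains exactly one further non-vacuous invariance that allows label shift (Theorem 6.1);
3. an exact count of the alternatives to each regular per-feature assignment of [1], for any number of features (Theorem 6.3);
4. that the finite list fails if $C^1$ regularity is relaxed to Lipschitz regularity (Theorem 6.4).

## 2 Background

The variables are features $Z_1,\dots,Z_d$ and a label $Y$. Each takes finitely many values, possibly only one. A *table* is a strictly positive joint distribution, and its *shape* is the list of alphabet sizes. We write $\mathbb R^n_0$ for the vectors with sum zero, and $e_i$ for the standard basis vectors.

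When $d=1$, a table is an $n\times k$ matrix $P$ whose columns $p_y$ are indexed by labels. Its marginals are $P_Z$ and $P_Y$, and its *cross-covariance* is
$$C(P)=P-P_Z\otimes P_Y .$$

**Definition 2.1 (Splitting).** A splitting of a variable replaces each value by one or more pieces, drawn with fixed positive weights that depend only on that value. Renaming the values is a special case. A splitting $\mathsf A$ of a table splits each variable independently. It is an injective linear map on arrays.

Splitting loses no information. It appends noise to the code of each variable.

**Definition 2.2 (Per-Feature Invariance [1]).** For an assignment $\sigma:\{1,\dots,d\}\to\{1,2,3,\bot\}$, the invariance $\mathcal I_\sigma$ requires $\mathcal I_{\sigma(j)}$ of each pair $(Z_j,Y)$. The symbol $\bot$ imposes nothing.

## 3 Problem Formulation

### 3.1 Motivation

Each canonical invariance says that a statistic of the joint law is the same in all environments. The statistics are $P_{Z\mid Y}$, $P_{Y\mid Z}$ and $P_Z$, and they share three properties. If two hospitals agree on the statistic, so does a third that draws its patients from both. The verdict is unaffected by lossless recoding. The number of independent constraints is the same at every distribution.

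None of these properties refers to a graph, to acyclicity, or to the number of confounders.

### 3.2 Problem Setup

**Definition 3.1 (Admissible Invariance).** An *invariance* is an equivalence relation $\sim$ on the tables of each shape. It holds across a set of environments if their tables are all equivalent. It is *admissible* if it satisfies the following axioms.

- **Pooling.** Every equivalence class is convex.
- **Recoding.** $P\sim Q$ if and only if $\mathsf AP\sim\mathsf AQ$, for every splitting $\mathsf A$.
- **Regularity.** On each shape, the classes are the level sets of a $C^1$ map of constant rank.

Our task is to find the admissible invariances. Pooling is automatic for any statistic defined as the unique minimizer of an expected loss [14].

## 4 Signature Framework

We first record what an invariance allows when all variables are independent.

**Definition 4.1 (Interaction Spaces).** For a product table $a=\bigotimes_i a_i$ and a set $S$ of variables, let
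$$M_S(a)=\bigotimes_{i\in S}\mathbb R_0^{n_i}\otimes\bigotimes_{i\notin S}\mathbb R a_i .$$
The space of all arrays is the direct sum of these spaces.

**Theorem 4.2 (Signatures).** *Every admissible invariance has a unique family $\mathcal F$ of nonempty sets of variables such that the class of each product table $a$ consists of the tables in $a+\bigoplus_{S\in\mathcal F}M_S(a)$. A family $\mathcal F$ occurs if and only if*
$$\{i\}\in\mathcal F\ \text{ and }\ S\in\mathcal F\quad\Longrightarrow\quad S\cup\{i\}\in\mathcal F. \tag{1}$$

We call $\mathcal F$ the *signature*, its members *free*, and the other nonempty sets *fixed*. Two invariances have the same signature exactly when they give the same verdict on every pair of tables of which one is a product.

For $\mathcal I_\sigma$, feature $j$ contributes the following fixed sets.

| $\sigma(j)$ | Fixed sets |
|---|---|
| 1 | $\{Z_j\}$ and $\{Z_j,Y\}$ |
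| 2 | $\{Y\}$ and $\{Z_j,Y\}$ |
| 3 | $\{Z_j\}$ |

## 5 Covariance Invariance

**Definition 5.1 (Covariance Invariance).** A representation satisfies $\mathcal I_4$ if both $P_Z$ and $C(P)$ are the same in all environments.

This definition also makes sense for continuous representations, with $C(P)$ a signed measure.

**Proposition 5.2 (Properties of $\mathcal I_4$).** *Let the label set be finite.*

1. ***Transfer.*** *Given $\mathcal I_3$, the invariance $\mathcal I_4$ is equivalent to*
$$P_{e'}(y\mid z)=P_e(y\mid z)+P_{e'}(y)-P_e(y)\qquad\text{for all }e,e'.$$
2. ***Mechanism.*** *In the confounded-outcome structure of [1], suppose that $P(y\mid x_z^\perp,u)=f(x_z^\perp,y)+g(u,y)$. Then every function of $X_z^\perp$ satisfies $\mathcal I_4$.*
3. ***Violation metric.*** *Let $\mathcal C^e$ be the kernel cross-covariance operator of $(Z,Y)$ in environment $e$, and let $\bar{\mathcal C}$ be its average over the finitely many environments. For bounded kernels whose products are characteristic, $\mathcal I_4$ holds if and only if*
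$$V_4:=\mathrm{HSIC}(Z,E)+\sum_e\|\mathcal C^e-\bar{\mathcal C}\|_{\rm HS}^2=0 .$$

Thus $\mathcal I_4$ determines the test predictor from the training law and the test label frequencies, which $\mathcal I_3$ does not. The metric $V_4$ needs no regression step and can enter the SoftMin objective of [1] as a further candidate.

## 6 Theoretical Guarantees

All proofs are in Appendices B and C.

**Theorem 6.1 (One Representation).** *For $d=1$ there are exactly nine admissible invariances.*

| Free sets | Invariant statistic | Allows label shift |
|---|---|---|
| $\{Y\}$ | $P_{Z\mid Y}$ ($\mathcal I_1$) | yes |
| $\{Z\}$ | $P_{Y\mid Z}$ ($\mathcal I_2$) | yes |
| $\{Y\},\{Z,Y\}$ | $P_Z$ ($\mathcal I_3$) | yes |
| $\{Y\}$ | $(P_Z,C)$ ($\mathcal I_4$) | yes |
| $\{Z\}$ | $(P_Y,C)$ | no |
| $\{Z\},\{Z,Y\}$ | $P_Y$ | no |
| $\{Z,Y\}$ | $(P_Z,P_Y)$ | no |
| none | $P$ | no |
| all | none (vacuous) | yes |

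**Corollary 6.2.** *For $d=1$, every non-vacuous admissible invariance implies $\mathcal I_1$, $\mathcal I_2$, $\mathcal I_3$ or $Y\perp E$. None is a common relaxation of two of $\mathcal I_1,\mathcal I_2,\mathcal I_3$.*

The three candidates of [1] are therefore exactly the weakest non-vacuous admissible invariances that allow label shift. With several features the picture changes.

**Theorem 6.3 (Heterogeneous Features).** *Let $d$ be arbitrary. The invariance $\mathcal I_\sigma$ is admissible if and only if at most one feature is assigned structure 2. Suppose this holds, and let $q$ be the number of features assigned structure 1 or 2. The admissible invariances with the signature of $\mathcal I_\sigma$ are as follows.*

1. *If $q=0$, there is only $\mathcal I_\sigma$.*
2. *If $q=1$, there are exactly two. The second replaces $P_{Z_j\mid Y}$ by $(P_{Z_j},C(P_{Z_jY}))$, or replaces $P_{Y\mid Z_j}$ by $(P_Y,C(P_{Z_jY}))$.*
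3. *If $q\ge2$, there is a continuum.*

The competing invariances may depend on the whole joint law of all features. In cases 1 and 2, it is a conclusion of the theorem that they act feature by feature.

**Theorem 6.4 (Sharpness of Regularity).** *For $d=1$ there is a family of distinct invariances $\mathcal J_\gamma$, $0\le\gamma\le1$, with $\mathcal J_0=\mathcal I_1$ and $\mathcal J_1=\mathcal I_4$. Each satisfies Pooling and Recoding. Each is defined by a statistic $T_\gamma$ for which $P\mapsto(T_\gamma(P),P_Y)$ is locally bi-Lipschitz onto its image. For $0<\gamma<1$, $\mathcal J_\gamma$ implies none of $\mathcal I_1$, $\mathcal I_2$, $\mathcal I_3$ and $Y\perp E$.*

## 7 Examples

**Only $\mathcal I_4$ separates the features.** Let $X=(S,N)$ be uniform on $\{\pm1\}^2$ in environments $e=0,1$, with
$$P_e(Y=1\mid S,N)=\tfrac12+\tfrac18S+\tfrac e8(1+N).$$
The effect of $S$ is stable and the effect of $N$ is not. Both $\mathcal I_1$ and $\mathcal I_2$ reject $Z=S$, and $\mathcal I_3$ accepts every representation. By Proposition 5.2, $\mathcal I_4$ holds exactly when $\mathbb E[N\mid Z]=0$. It accepts $S$ and rejects both $N$ and $X$.

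**Corollary 6.2 fails for two features.** Let the statistic be the least-squares fit of the label indicators by functions $\alpha(z_1,y)+\beta(z_2,y)$. Its level sets are given by the linear normal equations, and it commutes with splitting. It is regular, because for fixed $P_{Z_1Z_2}$ it is a linear projection onto the additive functions.

Take $\pm1$ variables. One class contains all tables with $\mathbb E[Y\mid z]=(z_1+z_2)/4$, whatever the law of $(Z_1,Z_2)$. These tables vary every marginal and conditional law except $P_{Y\mid Z_1Z_2}$. That law varies too, since with uniform features we may add a small multiple of $z_1z_2$ to $\mathbb E[Y\mid z]$. So this admissible invariance implies no conditional independence from $E$.

**Each axiom is needed.** Invariance of all odds ratios satisfies Recoding and Regularity. Invariance of the expectation of a fixed loss [6] satisfies Pooling and Regularity. Neither appears in Theorem 6.1. Theorem 6.4 covers the third axiom.

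## 8 Conclusion

For a single representation, the three canonical invariances can be derived without a causal graph, and they have exactly one non-vacuous companion that allows label shift. This rigidity survives the addition of any number of marginally invariant or unconstrained features. It ends as soon as two features have constraints that involve the label. From that point on, a finite list of candidates is a modeling assumption.

# Appendix

## A Related Work

**Causal Classifications.** The closest result is that of Wang and Veitch [2]. They show that their model of domain shift admits three families of graphs, and they read an invariance off each. Behnam and Wang [1] select among these and introduce per-feature assignments. Our results classify invariances and are consistent with this classification of graphs.

**Fairness Criteria.** The same three conditions are known as separation, sufficiency and independence [7]. Work on them shows that they are incompatible [8] and that finite checklists cannot certify the first and third [9]. It takes the list as given.

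**Invariance under Recoding.** Splittings are Chentsov's congruent embeddings [10], applied to each variable. They have been used to classify metrics and tensors, including on matrices [11, 12, 13]. We borrow Chentsov's device of refining a rational distribution to a uniform one, and his observation that invariant one-forms vanish. That device reaches only product tables here, because splitting preserves dependence.

**Other Ingredients.** Convexity of level sets is the classical necessary condition for elicitability, due to Osband (see [14]). The spaces $M_S$ form the Hoeffding–Lancaster decomposition [15]. Constant risk differences are a standard model in epidemiology, and invariance of particular cross-moments is used in [16, 17]. What is new about $\mathcal I_4$ is that the axioms force it and leave no other addition. One family in Theorem 6.3 passes through Robins's g-formula [18], whose invariance is a Verma constraint [19]. The penalty in Theorem 6.4 is the exponential of maximal leakage [20].

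**Research Gap.** We know of no published classification of these equivalence relations, for one feature or for several. The main difficulty is to pass from product tables to dependent ones. It is resolved in Sections C.3 and C.4.

## B Mathematical Preliminaries

Fix an admissible invariance. Continuity and smoothness of subspaces refer to the Grassmannian.

**Lemma B.1 (Flat Classes).** *The class of $P$ consists of all tables in $P+D_P$, for a linear space $D_P$ of arrays with sum zero. On each shape, $D_P$ has constant dimension and is $C^1$ in $P$. For every splitting,*
$$\Delta\in D_P\iff\mathsf A\Delta\in D_{\mathsf AP}. \tag{2}$$

*Proof.* By the rank theorem there are local $C^1$ charts $\Psi(s,t)$, with $t\in\mathbb R^m$, in which the classes are the slices $s=\text{const}$. A convex set has interior points in its affine hull, so the hull of a class has dimension $m$. The class is an $m$-dimensional submanifold, hence open in its hull. It is also closed among tables. The tables in the hull form a connected set, so they all belong to the class.

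Choose $t_0,\dots,t_m$ with $\Psi(s_0,t_i)$ affinely independent. For $s$ near $s_0$, the differences $\Psi(s,t_i)-\Psi(s,t_0)$ form a $C^1$ basis of $D_{\Psi(s,t)}$. Finally, (2) is Recoding applied to $P$ and $P+\varepsilon\Delta$ for small $\varepsilon$. ∎

**Lemma B.2 (Independent Variables).** *Divide the variables into two groups. For each table $R$ on the first group there are subspaces $L^B(R)$, indexed by subsets $B$ of the second group, such that*
$$D_{R\otimes b}=\bigoplus_B L^B(R)\otimes M_B(b) \tag{3}$$
*for every product table $b$ on the second group. On each shape, $L^B(R)$ has constant dimension and is $C^1$ in $R$. It is constant on classes and satisfies the analogue of (2).*

Here $R$ is viewed as a table in which each variable of the second group takes one value. In particular $L^\emptyset(R)=D_R$.

*Proof.* Suppose first that $b$ is uniform and its alphabets have at least two values. Permutations of these alphabets fix $R\otimes b$, so they preserve $D_{R\otimes b}$. The spaces $M_B(b)$ are absolutely irreducible and pairwise non-isomorphic representations of this group. Schur's lemma gives (3), with spaces that may depend on $b$.

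A splitting of $b$ maps each $M_B$ injectively into the corresponding $M_B$. By (2), if (3) holds for a splitting of $b$, it holds for $b$ with the same spaces. Every rational $b$ has a uniform splitting in common with the uniform binary table $u$. Hence (3) holds for all rational $b$ with the spaces obtained from $u$, and for all $b$ by continuity.

Each $L^B(R)$ is the image of $D_{R\otimes u}$ under a fixed linear map. The dimensions of these images are lower semicontinuous and have a constant sum, so each is constant. Thus $L^B$ is $C^1$. The last two properties follow from Recoding. ∎

In the next two lemmas $d=1$.

**Lemma B.3 (Split Columns).** *There are subspaces $L_y(P)\subseteq\mathbb R^n$ with the following property. Let $P'$ split the columns of $P$ with weights $w_i$. For an array $\Delta$ with columns $\delta_i$, let $\bar\Delta$ be obtained by adding up the pieces of each column. Then*
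$$\Delta\in D_{P'}\iff \bar\Delta\in D_P\ \text{ and }\ \delta_i-w_i\bar\delta_y\in L_y(P)\ \text{ for every piece $i$ of every }y. \tag{4}$$
*Moreover:*

*(a) $L_y$ is $C^1$ and constant on classes. Its dimension is the increase in $\dim D$ when a column is added.*

*(b) Each piece $i$ of $y$ has $L_i(P')=L_y(P)$.*

*(c) If columns $i\ne j$ of $P$ are proportional, then $L_i=L_j$ and $L_i\otimes(e_i-e_j)\subseteq D_P$.*

*Proof.* First split every column into $N\ge2$ equal pieces. For two pieces $i,j$ of $y$, put
$$L_y=\{v:\ v\otimes(e_i-e_j)\in D_{P'}\}.$$
By symmetry this does not depend on the pair.

Let $\Delta\in D_{P'}$. Subtracting its image under the swap of $i$ and $j$ shows that $\delta_i-\delta_j\in L_y$. Averaging $\Delta$ over permutations of the pieces and using (2) shows that $\bar\Delta\in D_P$. This proves one direction of (4). Conversely, an array satisfying the right side is the splitting of $\bar\Delta$ plus a sum of arrays $v\otimes(e_i-e_j)$ with $v\in L_y$.

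The right side of (4) is unchanged when $\Delta$ is split further. By (2), formula (4) therefore descends to any splitting that refines to an equal one. Comparing $N$ and $N'$ through $NN'$ shows that $L_y$ does not depend on $N$. So (4) holds for all rational weights, and for all weights by continuity.

For (a), halve column $y$. Then $L_y$ is the image of $D_{P'}$ under $\Delta\mapsto\delta_i-\delta_j$, and (4) gives its dimension. Equivalent tables have equivalent halvings. For (b), halve the piece $i$ and apply (4) to the composite splitting. For (c), note that $P$ is a splitting of the table in which $i$ and $j$ are merged. ∎

For a vector $u$ with $0<u<p_y$ entrywise, let $P[y,u]$ be the table in which $p_y$ is replaced by $p_y-u$ and $u$ is appended as a new column. We say that $u$ is *detached* from $y$.

**Lemma B.4 (Detaching).** *Let $u\in\tau p_y+L_y(P)$ with $0\le\tau<1$. In $P[y,u]$, the old columns keep their spaces $L$, and the new column has the space $L_y(P)$. Adding the new column back to $y$ maps $D_{P[y,u]}$ into $D_P$. If $\tau>0$, then $P[y,u]\sim P[y,\tau p_y]$.*

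*Proof.* For $\tau>0$, the table $P[y,\tau p_y]$ is a splitting of $P$, and it is equivalent to $P[y,u]$ by (4). Lemma B.3 then gives the other claims. For $\tau=0$, detach $u+\tau'p_y$ and let $\tau'\downarrow0$. ∎

## C Proofs

### C.1 Proof of Theorem 4.2 (Signatures)

**Step 1: Existence.** Apply Lemma B.2 with the first group empty. Each $L^B$ is then $0$ or $\mathbb R$, which defines $\mathcal F$.

**Step 2: Necessity of (1).** Let $\{i\},S\in\mathcal F$ with $i\notin S$. Take binary product tables $a\ne a'$ that differ only in factor $i$. They are equivalent, so $D_a$ contains both $M_S(a)$ and $M_S(a')$. Subtracting corresponding elements gives a nonzero element of $M_{S\cup\{i\}}(a)$ in $D_a$.

**Step 3: Sufficiency of (1).** Let $a(P)$ be the product of the marginals of $P$, and put $D_P=\bigoplus_{S\in\mathcal F}M_S(a(P))$. By (1), this space does not depend on the marginal of any variable whose singleton is free. Its elements leave the other marginals unchanged. Hence the sets $P+D_P$ partition the tables into convex classes. Recoding holds because splittings respect the decomposition into the $M_S$.

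For Regularity, replace the free marginals in $a(P)$ by uniform ones to obtain $\tilde a$. Expand
$$P=\tilde a+\sum_{S\neq\emptyset} v_S\otimes\tilde a_{S^c},\qquad v_S\in\bigotimes_{i\in S}\mathbb R_0^{n_i}.$$
Here $v_S=0$ for each fixed singleton $S$. The fixed marginals and the remaining $v_S$ form a smooth coordinate system. A class is obtained by holding the fixed marginals and the $v_S$ with $S\notin\mathcal F$ constant. ∎

We will also use the following consequence.

**Remark C.1.** If all sets with at least two elements are free, then $P-a(P)\in D_{a(P)}$. So every table is equivalent to a product table, and the signature determines the invariance.

### C.2 Proof of Proposition 5.2 (Properties of $\mathcal I_4$)

The density of $C(P_e)(\cdot,y)$ with respect to $P_Z$ is $P_e(y\mid z)-P_e(y)$. This gives part 1.

In the confounded-outcome structure, $X_z^\perp$ is independent of $(U,E)$. A function $Z$ of it therefore satisfies $\mathcal I_3$, and
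$$P_e(y\mid z)=\mathbb E[f(X_z^\perp,y)\mid z]+\mathbb E_e\,g(U,y).$$
Part 2 now follows from part 1.

For part 3, $\mathrm{HSIC}(Z,E)$ vanishes exactly under $\mathcal I_3$. The operator $\mathcal C^e-\mathcal C^{e'}$ is the kernel embedding of $C(P_e)-C(P_{e'})$, a finite signed measure of mass zero. A characteristic kernel is injective on such measures. ∎

### C.3 Proof of Theorem 6.1 (One Representation)

Each listed statistic is part of one of the coordinate systems $(P_Y,P_{Z\mid Y})$, $(P_Z,P_{Y\mid Z})$ and $(P_Z,P_Y,C)$. Its level sets are given by linear equations, and a splitting acts on its values injectively. So the nine invariances are admissible. They already differ on $2\times2$ tables.

Condition (1) leaves seven signatures. Remark C.1 settles the four that contain $\{Z,Y\}$. The empty signature gives $D_P=0$. The remaining two are exchanged by transposition. It thus suffices to prove that **an admissible invariance whose only free set is $\{Y\}$ is $\mathcal I_1$ or $\mathcal I_4$.**

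For this signature $\dim D_P=k-1$, so every $L_y(P)$ is a line. At a product table, $L_y=\mathbb RP_Z$. Every table with $n=1$ is a product, so assume $n\ge2$.

On each shape, consider the open set where every $L_y$ is spanned by a positive vector. Let $\Omega$ be its connected component that contains the product tables. On $\Omega$, let $\ell_y(P)$ be the probability vector spanning $L_y(P)$. It is $C^1$ in $P$. Put $\theta_y=P_{Z\mid Y=y}$, and call column $y$ *radial* if $\ell_y=\theta_y$.

The union of the sets $\Omega$ over all shapes is closed under equivalence, because classes are connected and $L_y$ is constant on them. It is also closed under splitting columns and under detaching $t\ell_y$. Indeed, these operations are continuous on connected sets of tables or of pairs $(P,t)$, preserve the lines $L_y$, and send product tables to product tables.

**Step 1: The response of a column.** Suppose that $\theta_i=\theta_j$ at $P\in\Omega$, with $i\ne j$. By Lemma B.3(c), the $C^1$ function $\ell_i-\ell_j$ vanishes wherever $\theta_i=\theta_j$. Use the coordinates $(P_Y,\theta_1,\dots,\theta_k)$ and integrate in $\theta_i$. This gives a unique linear map $\Lambda_{ij}(P)$ on $\mathbb R_0^n$ such that, as $R\to P$,
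$$\ell_i(R)-\ell_j(R)=\Lambda_{ij}(P)\big(\theta_i(R)-\theta_j(R)\big)+o\big(\|\theta_i(R)-\theta_j(R)\|\big). \tag{5}$$

Clearly $\Lambda_{ij}=\Lambda_{ji}$. If a third column $h$ is proportional to these two, varying $\theta_i$ while keeping $\theta_j=\theta_h$ shows that $\Lambda_{ij}=\Lambda_{ih}$. By Lemma B.3(b), the map is also unchanged when $i$ and $j$ are replaced by pieces of themselves.

For any column $y$ of any $P\in\Omega$, we may therefore define $\Lambda_y(P)$ as $\Lambda_{ij}(P')$. Here $P'$ is any column splitting of $P$, and $i\neq j$ are any two of its columns proportional to $p_y$. The choice is immaterial, since two splittings have a common refinement. Halving column $y$ shows that $\Lambda_y$ is continuous.

**Step 2: At radial columns the response is $0$ or the identity.** Let $y$ be radial and put $\Lambda=\Lambda_y(P)$. Let $P'$ halve $y$ into columns $i$ and $j$. Fix a small $t>0$. For $R$ near $P'$, form $R^+$ by detaching $t\ell_i(R)$ from $i$ and $t\ell_j(R)$ from $j$.

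By Lemma B.4, the two new columns are radial, with directions $\ell_i(R)$ and $\ell_j(R)$. As $R\to P'$, the table $R^+$ tends to a splitting of $P$, because $y$ is radial. Put $\xi=\ell_i(R)-\ell_j(R)$ and $w=\theta_i(R)-\theta_j(R)$. Applying (5) to $R$ and to $R^+$ gives
$$\xi=\Lambda w+o(\|w\|),\qquad \xi=\Lambda\xi+o(\|\xi\|).$$
Since $w$ is an arbitrary small vector in $\mathbb R^n_0$, it follows that $\Lambda^2=\Lambda$.

Now let $P\in\Omega$ and $y$ be arbitrary. The new column of $P[y,t\ell_y]$ is radial, so its response is a projection. This projection is continuous on the connected set of pairs $(P,t)$, so its rank is constant. It equals $\Lambda_y(P)$ whenever $y$ is radial.

At the uniform table, the image of the projection is invariant under row permutations. It is therefore $0$ or $\mathbb R^n_0$. Hence
$$\Lambda_y(P)=\epsilon I\quad\text{at every radial column in }\Omega,\qquad \epsilon\in\{0,1\}.$$

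The value $\epsilon$ does not depend on $k$ or $y$, because uniform tables are splittings of the one-column uniform table. It does not depend on $n$ either. For a row splitting $A$, (2) gives $\ell_y(AP)=A\ell_y(P)$ near a uniform table, and so $\Lambda_y(AP)A=A\Lambda_y(P)$. Uniform tables with $n$ and $n'$ rows both split to the one with $nn'$ rows.

**Step 3: If $\epsilon=1$, the invariance is $\mathcal I_1$.** Let $P\in\Omega$. From column $y$, detach first $t\ell_y$ and then $t\ell_y+\tau p_y$. By Lemma B.4, both new columns have the vector $\ell_y$. As $\tau\downarrow0$, they tend to equal radial columns of a table in $\Omega$.

The left side of (5) is zero and $\Lambda=I$. So the two new columns are proportional for small $\tau>0$, which means that $p_y$ is proportional to $\ell_y$.

Thus $L_y=\mathbb Rp_y$ on $\Omega$, and by continuity on its closure among tables. So $\Omega$ is open and closed, and it contains every table. By Lemma B.3(a), each $\theta_y$ is constant on classes. Every class therefore lies in an $\mathcal I_1$-class of the same dimension, and equals it by Lemma B.1.

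From now on assume $\epsilon=0$.

**Step 4: All columns have the same direction.** Fix $y\ne y'$. The set $\{P\in\Omega:\ell_y=\ell_{y'}\}$ is nonempty and closed in $\Omega$. We show that it is open.

For $R$ near one of its points $P$, detach $t\ell_y(R)$ from $y$ and $t\ell_{y'}(R)$ from $y'$. The new columns are radial, and they are equal when $R=P$. For $\xi=\ell_y(R)-\ell_{y'}(R)$, equation (5) gives $\xi=o(\|\xi\|)$. So $\xi=0$ near $P$.

Hence on $\Omega$ all $\ell_y$ equal a single vector $\ell(P)$. Apply Lemma B.3(c) to the two detached columns and add them back by Lemma B.4. This gives $\ell\otimes(e_y-e_{y'})\in D_P$. By dimension,
$$D_P=\ell(P)\otimes\mathbb R_0^k\qquad\text{on }\Omega. \tag{6}$$

**Step 5: Smooth class functions locally depend only on $P_Z$.** We prove the following claim.

> Fix $n$. Let $\Phi$ be a $C^1$ map from $\Omega$ to a manifold, defined for all $k$, constant on classes and unchanged by column splittings. Then $d\Phi$ vanishes on $\mathbb R^n\otimes\mathbb R^k_0$.

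Replacing $\Phi$ by $(\ell,\Phi)$, we may assume that $\ell$ is a component of $\Phi$. Let $\mathcal N_P=\ker d\Phi_P$.

First, $\mathcal N_P$ is constant on classes. To see this, let $Q=P+\ell(P)\otimes c$. By (6), $\Phi(R+\ell(R)\otimes c)=\Phi(R)$ for $R$ near $P$. Differentiate in a direction $\Delta\in\mathcal N_P$. Since $d\ell_P(\Delta)=0$, we obtain $\Delta\in\mathcal N_Q$. The reverse inclusion follows by symmetry.

Second, let $\tau=1/N$ with $N\ge 2$, and let $w\in\mathbb R^n$. Then $w\otimes(e_y-e_{k+1})$ belongs to $\mathcal N$ at $P[y,\tau p_y]$. Indeed, split the remainder of column $y$ into $N-1$ equal pieces, so that there are $N$ equal columns. The direction becomes $w\otimes c$, with $c$ supported on these columns and of sum zero. Its average over permutations of these columns is zero, and $d\Phi$ is invariant under those permutations.

By Lemma B.4, the same direction belongs to $\mathcal N$ at the equivalent table $P[y,t\ell+\tau p_y]$. Let $N\to\infty$ with $t$ fixed. Since $d\Phi$ is continuous, the direction belongs to $\mathcal N$ at $P[y,t\ell]$.

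By (6), the tables $P[y,t\ell]$ for different $y$ are equivalent. So $\mathcal N$ at $P[1,t\ell]$ contains all of $\mathbb R^n\otimes\mathbb R_0^{k+1}$.

Finally, the same limit shows that $\Phi(R)=\Phi(R[1,t\ell(R)])$ for $R$ near $P$. The map $R\mapsto R[1,t\ell(R)]$ is $C^1$ and preserves row sums. Its derivative thus maps $\mathbb R^n\otimes\mathbb R_0^k$ into $\mathbb R^n\otimes\mathbb R_0^{k+1}$. The chain rule proves the claim.

**Step 6: If $\epsilon=0$, the invariance is $\mathcal I_4$.** Let $P$ be any table, and follow the segment from $P_Z\otimes P_Y$ to $P$. By Step 5 with $\Phi=\ell$, we have $\ell=P_Z$ as long as the segment stays in $\Omega$.

At a first point outside $\Omega$, continuity would give $L_y=\mathbb RP_Z$ for all $y$. That point would then lie in $\Omega$, a contradiction. So $P\in\Omega$ and $D_P=P_Z\otimes\mathbb R_0^k$. These are the classes of $\mathcal I_4$. ∎

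**Proof of Corollary 6.2.** The first claim is read from the table. A relaxation of an invariance keeps all its free sets. By (1), a common relaxation of $\mathcal I_2$ and either $\mathcal I_1$ or $\mathcal I_3$ has every set free. A relaxation of $\mathcal I_3$ is either $\mathcal I_3$ or vacuous, and $\mathcal I_1$ does not imply $\mathcal I_3$. ∎

### C.4 Proof of Theorem 6.3 (Heterogeneous Features)

A feature with a marginal constraint could conceivably be constrained after a reweighting by the other variables. The next lemma excludes this.

**Lemma C.2 (No Weights).** *Let $d=1$, and let the invariance be $\mathcal I_1$ or $\mathcal I_4$. Let $H(R)\subset\mathbb R^{n\times k}$ be a hyperplane that is $C^1$ in $R$, is constant on classes, and satisfies the analogue of (2). If $H(R)$ is the space of arrays with sum zero at every product table, then it is that space at every table.*

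*Proof.* Write $H(R)=\mu_R^\perp$, with $\mu_R$ defined up to scale. We must show that $\mu_R$ has equal entries.

*Splitting repeats the entries of $\mu$.* By (2), $\mu_R$ is obtained from $\mu_{\mathsf AR}$ by taking weighted averages over the pieces. Suppose that every row and column is split into at least three equal pieces. A 3-cycle of pieces multiplies $\mu_{\mathsf AR}$ by a real cube root of one, and so fixes it. Thus $\mu_{\mathsf AR}$ is constant on the pieces of each cell, where it equals $\mu_R$. Rational splittings refine to splittings of this kind, and the general case follows by continuity.

*Case $\mathcal I_4$.* Put $\ell=R_Z$, and let $r_y$ be the columns of $R$. The table $R[y,t\ell+\tau r_y]$ is equivalent to a splitting of $R$. Its normal vector is therefore $\mu_R$ with column $y$ repeated. Letting $\tau\downarrow0$, the same holds for $R[y,t\ell]$.

These last tables are equivalent for all $y$, so all columns of $\mu_R$ are equal. Apply Step 5 of Section C.3 to this common column, viewed as a point of projective space. It takes the same value at $R$ as at $R_Z\otimes R_Y$, as required.

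*Case $\mathcal I_1$.* Now $\mu$ is a $C^1$ function of $(\theta_1,\dots,\theta_k)$. By repeating columns we may assume $k\ge3$. Call an open convex set $O$ of probability vectors *good* if $\mu$ has no zero entry on $O^k$. Every positive probability vector has a good neighborhood.

Let $O$ be good. We claim that the ratio $\mu(z,y)/\mu(z',y')$ does not depend on $\theta_j$ for $j\notin\{y,y'\}$. Let $f_N$ be this ratio when column $j$ is replaced by $N$ columns, viewed as a function of those columns near the diagonal. Each $f_N$ is symmetric, and
$$f_N(\theta,\dots,\theta)=f_1(\theta),\qquad f_2(\theta,\theta')=f_3(\theta,\theta',\theta').$$
Differentiating in the first argument on the diagonal gives $\tfrac12df_1=\tfrac13df_1$. So $df_1=0$, which proves the claim.

For $y=y'$, move all other columns to $\theta_y$. This reaches a product table, so $\mu(z,y)$ does not depend on $z$. For $y\ne y'$, the same move shows that the ratio equals its value $\rho(\theta_y,\theta_{y'})$ for the two-column table. Using three columns,
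$$\rho(\theta,\theta'')=\rho(\theta,\theta')\,\rho(\theta',\theta'').$$
Differentiating at $\theta=\theta'$ gives $\partial_1\rho(\theta',\theta'')=\omega(\theta')\rho(\theta',\theta'')$, where $\omega(\theta')=\partial_1\rho(\theta',\theta')$.

The one-form $\omega$ is defined and continuous on every open simplex, and row splittings preserve it. It vanishes at uniform vectors by symmetry. Hence it vanishes at rational vectors, and so everywhere. Thus $\rho=1$, and $\mu$ has equal entries on $O^k$.

Finally let $O_t=\{\theta:\min_z\theta_z>t\}$. This set is good for $t$ just below $1/n$. If $O_t$ is good and $t>0$, then $\mu$ has equal entries on the compact closure of $O_t^k$. So $O_{t'}$ is good for some $t'<t$. An increasing union of good sets is good. Hence $O_0$ is good. ∎

**Step 1: Admissibility of $\mathcal I_\sigma$.** Pooling and Recoding always hold. The linear map $P\mapsto(P_{Z_jY})_j$ is a submersion onto the positive families with a common label marginal.

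Coordinates on these families are $P_Y$ together with, for each $j$, either $P_{Z_j\mid Y}$ or $(P_{Z_j},C(P_{Z_jY}))$. For one index $j$ we may instead use $(P_{Z_j},P_{Y\mid Z_j})$, which also replaces $P_Y$. So $\mathcal I_\sigma$ is regular if at most one feature is assigned structure 2. The variants in case 2 are regular for the same reason, and they have the signature of $\mathcal I_\sigma$.

Suppose instead that $\sigma(1)=\sigma(2)=2$. Take $Z_1,Z_2,Y$ binary and the other features constant. Put $\eta_j=P(Y=1\mid Z_j)$. The class of $P$ is cut out by the vanishing of the expectations of four functions,
$$\mathbf 1\{z_j=v\}\,(y-\eta_j(v)),\qquad j=1,2,\quad v=0,1.$$
A linear relation among them has the form $f(z_1)(y-\eta_1(z_1))=g(z_2)(y-\eta_2(z_2))$. It forces $f=g$ to be constant. A nonzero relation therefore exists exactly when $\eta_1$ and $\eta_2$ are the same constant. The dimension of the classes varies, and Regularity fails.

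**Step 2: The case $q=0$.** Only singletons are fixed, so Remark C.1 applies.

**Step 3: The case $q=1$.** Let $Z$ be the feature assigned structure 1 or 2. The axioms treat all variables alike, so after exchanging names we may assume that $\{Z\}$ and $\{Z,Y\}$ are fixed. Every other fixed set is the singleton of a feature assigned structure 3.

Take any admissible invariance with this signature. By Theorem 6.1, it is $\mathcal I_1$ or $\mathcal I_4$ on the tables in which the other features are constant. We show that this choice determines it.

Apply Lemma B.2 with first group $\{Z,Y\}$. The dimension of each $L^B(R)$ can be read off at product tables $R$. If $B=\{Z_j\}$ with $\sigma(j)=3$, then $L^B$ is a hyperplane satisfying the hypotheses of Lemma C.2. So it always consists of the arrays with sum zero. For every other nonempty $B$, it is the whole space. Thus (3) is determined for all $R$ and $b$.

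Given any table $P$, let $R=P_{ZY}$ and let $b$ be the product of the other marginals. The difference $P-R\otimes b$ has zero $(Z,Y)$-marginal and zero marginal on each other feature. So it lies in the space (3), and $P\sim R\otimes b$. Every class is therefore determined.

For $q\ge2$, choose two features with $\sigma(2)=1$, and with $\sigma(1)=2$ if structure 2 is used and $\sigma(1)=1$ otherwise. We replace $P_{Z_2\mid Y}$ by a statistic $T^\lambda$ and keep all other statistics of $\mathcal I_\sigma$.

**Step 4: A continuum when $\sigma(1)=2$.** For $\lambda\in\mathbb R$, define
$$T^\lambda(z_2\mid y)=\frac{\sum_{z_1}P(y\mid z_1)^\lambda\,P(z_1,z_2,y)}{\sum_{z_1}P(y\mid z_1)^\lambda\,P(z_1,y)} .$$
This is $P_{Z_2\mid Y}$ at $\lambda=0$ and the g-formula at $\lambda=-1$.

With $P_{Y\mid Z_1}$ held constant, the level sets of $T^\lambda$ are given by linear equations. This proves Pooling. Splitting $Y$ multiplies the weights by a factor that cancels. Splitting $Z_1$ has no effect, and splitting $Z_2$ splits $T^\lambda$. This proves Recoding.

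For Regularity, add $v(z_2,y)$ to the conditional law of $Z_2$ given all other variables, where $\sum_{z_2}v=0$. This changes $T^\lambda$ by $v$ and leaves the other statistics unchanged. So the combined statistic is a submersion.

On the class of a product table the weights do not depend on $z_1$, so the signature is that of $\mathcal I_\sigma$.

To see that the invariances differ, take $Z_1,Z_2,Y$ binary and the other features constant. Choose a table in which $P(y_0\mid z_1)$ is not constant, and fix $v\neq0$ in $\mathbb R^2_0$. The direction $h(z_1)v(z_2)\mathbf 1\{y=y_0\}$ stays in the class exactly when
$$\sum_{z_1}h(z_1)P(y_0\mid z_1)^\lambda=0 .$$
This condition determines $\lambda$.

**Step 5: A continuum when $\sigma(1)=1$.** Define the positive semidefinite matrix
$$K_{yy'}=\sum_{z_1}\sqrt{P(z_1\mid y)P(z_1\mid y')},$$
and let $\pi=P_Y$. For $\lambda\ge0$, let $T^\lambda=(a,G)$ solve
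$$P_{Z_2Y}=G+(a\mathbf 1^\top+\lambda GK)\operatorname{diag}(\pi),\qquad G\mathbf 1=0. \tag{7}$$
The matrix $F=a\mathbf 1^\top+\lambda GK$ is a kernel ridge regression of $Z_2$ on $Y$, with the kernel supplied by the first feature.

Each row of (7) is a square linear system for $(\alpha,g)\in\mathbb R\times\mathbb R^k_0$. A homogeneous solution satisfies $g_y/\pi_y+\alpha+\lambda(Kg)_y=0$. Multiplying by $g_y$ and summing gives
$$\sum_y g_y^2/\pi_y+\lambda g^\top Kg=0 .$$
So $g=0$ and $\alpha=0$, and (7) has a unique solution, smooth in $P$. Summing the rows shows that $\mathbf 1^\top a=1$ and $\mathbf 1^\top G=0$. Thus $(a,G)$ can replace $P_{Z_2\mid Y}$ in the coordinates of Step 1, which proves Regularity.

For constant $K$, $a$ and $G$, equation (7) is affine in $P$. This proves Pooling. Splitting $Z_1$ leaves $K$ unchanged. Splitting $Z_2$ splits $a$ and the rows of $G$. Splitting $Y$ repeats entries of $K$, splits the columns of $G$, and leaves $a$ unchanged. This proves Recoding.

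On the class of a product table $G=0$, so (7) says that $P_{Z_2\mid Y}=a$. The signature is therefore that of $\mathcal I_\sigma$.

Within a class, $\pi$ varies freely in a neighborhood and $P_{Z_2Y}$ responds through $F$. So the class determines $F$. Take a balanced binary label on which both features depend, so that $\kappa=K_{12}<1$. Solving (7) gives
$$F_{\cdot1}-F_{\cdot2}=\frac{\lambda(1-\kappa)}{2+\lambda(1-\kappa)}\big(P_{Z_2\mid Y=1}-P_{Z_2\mid Y=2}\big).$$
This determines $\lambda$. ∎

### C.5 Proof of Theorem 6.4 (Sharpness of Regularity)

**Step 1: Construction.** For a positive column-stochastic matrix $W$, let $\Gamma(W)=\sum_z\max_yW_{zy}$. This function is convex and at least $1$. Let $W_P$ maximize
$$\sum_{z,y}P_{zy}\log W_{zy}-\gamma\,\Gamma(W).$$
The objective is strictly concave and tends to $-\infty$ at the boundary, so $W_P$ exists and is unique. It is the matrix $W$ for which
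$$\sum_{z,y}\frac{P_{zy}}{W_{zy}}(W'_{zy}-W_{zy})\le\gamma\big(\Gamma(W')-\Gamma(W)\big)\qquad\text{for all }W'. \tag{8}$$
Put $T_\gamma(P)=\big(W_P,\ P-W_P\operatorname{diag}(P_Y)\big)$.

**Step 2: Pooling.** Adding $W\operatorname{diag}(c)$ to $P$ does not change the left side of (8). So the class of $P$ consists exactly of the tables $P+W_P\operatorname{diag}(c)$ with $c\in\mathbb R_0^k$.

**Step 3: Recoding.** Let $W'$ be a candidate for a splitting of $P$. Add up the pieces of each row, and average the pieces of each column with their weights. Call the result $\bar W$. Lift $\bar W$ back by splitting its rows and repeating its columns.

By Jensen's inequality, the lift has at least the log-likelihood of $W'$. Its penalty is $\Gamma(\bar W)\le\Gamma(W')$. On lifts, the objective equals that of the unsplit table plus a constant. So the maximizer is the lift of $W_P$, and splitting acts injectively on the values of $T_\gamma$.

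**Step 4: Lipschitz continuity.** Let $W=W_P$ and $W'=W_Q$. Adding the two inequalities (8) gives
$$\sum_{z,y}\frac{P\,(W'-W)^2}{WW'}\le\sum_{z,y}\frac{(Q-P)(W'-W)}{W'} .$$
Hence $\|W'-W\|\le\|Q-P\|/(\min P\cdot\min W')$ in the Frobenius norm. Comparison with the uniform matrix gives $\sum Q\log W'\ge-\log n$, and so $\min W'\ge n^{-1/\min Q}$. Thus $T_\gamma$ is locally Lipschitz. The inverse of $P\mapsto(T_\gamma(P),P_Y)$ is polynomial.

**Step 5: Endpoints.** For $\gamma=0$ we have $W_P=P_{Z\mid Y}$, which gives $\mathcal I_1$. For $\gamma=1$, the matrix $W=P_Z\mathbf 1^\top$ satisfies (8), because $\sum_{z,y}P(y\mid z)W'_{zy}\le\Gamma(W')$. This gives $\mathcal I_4$.

**Step 6: Intermediate values.** Let $0<\gamma<1$ and $(1+\gamma)/2<r<1$. Take
$$P=\frac12\begin{pmatrix}r&1-r\\1-r&r\end{pmatrix}.$$
By symmetry and uniqueness, $W_P$ has both diagonal entries equal to some $w$. Maximizing over $w$ gives
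$$\tfrac12<w<r,\qquad r-w=2\gamma w(1-w).$$

The class of $P$ determines $w$ and hence $\gamma$, so the invariances are distinct. The two columns of $W_P$ differ from each other and from those of $P_{Z\mid Y}$. So $P_Y$, $P_Z$ and $P_{Z\mid Y}$ all vary within this class. The class of the uniform table varies $P_{Y\mid Z}$. ∎

## D Limitation

The classification concerns exact invariance of strictly positive laws on finite alphabets. It constrains an invariance for continuous variables only through its restriction to such laws. Recoding applies to the label as well as to the features, so criteria that single out one label value are outside its scope.

For several features, Theorem 4.2 lists all signatures, but Theorem 6.3 counts invariances only for the signatures of admissible per-feature assignments. When $q\ge2$ it exhibits a continuum without describing every member. We do not study how well $V_4$ performs in training.
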